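# GRADIENT-GUIDED HESSIAN COLUMNS WITHOUT CONVEXITY: NEWTON STEPS FROM AN OPTIMAL NUMBER OF COLUMNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The federated optimizer FHaN samples Hessian columns in proportion to squared gradient entries and smooths the singular values of a small core matrix. Its largest reported gains are on nonconvex models, but its analysis assumes a positive semidefinite Hessian and leverage-score sampling. We ask what gradient-guided sampling and smoothing can achieve when the Hessian is indefinite. We show that FHaN's formula can need $\Omega(k^2/\log k)$ columns to be accurate for all gradients, where $k$ is the effective dimension, however the columns and smoothing level are chosen. We then give a variant, CHaN, that needs $O(k)$ columns in expectation for every symmetric Hessian. It samples from the gradient of the local quadratic model, scales each column by the sampling probability that its coordinate has accumulated, and smooths with an imaginary shift. The bound covers an unlimited sequence of adaptively chosen gradients and is independent of dimension, conditioning and coherence. It is optimal up to a constant. Even in the convex case it saves a logarithmic factor over the guarantees for ridge leverage scores and randomly pivoted Cholesky.

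## 1 INTRODUCTION

A federated client can compute a Hessian column with about one backward pass. FHaN (Anonymous, 2027) turns a few such columns into an approximate Newton step, so the client uploads a single model-sized vector. It treats squared gradient entries as substitutes for leverage scores, and it damps the inverse singular values of its core matrix.

The convergence analysis of FHaN covers neither choice. It assumes a sampling distribution that dominates the leverage scores, and it uses the positivity of the Nyström approximation. Hessians of neural networks are indefinite. Positive and negative curvature can then cancel in the core, so that adding a column makes the approximation worse. *Can squared gradients and a smoothed core still produce Newton steps for an indefinite Hessian, and how many columns do they need?*

We answer this with CHaN (Cumulative-probability Hessian-column Newton). Its main idea is to remember the sampling distributions. A large residual on an unsampled coordinate calls for a new column, while a large residual on a sampled coordinate calls for a lower weight. Accumulating the squared residuals handles both cases. Our contributions are these:

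- For every symmetric Hessian, CHaN draws $O(k)$ columns in total over any adaptive sequence of gradients, and it certifies every step that it returns (Theorem 5.3). It uses no leverage scores, eigenvectors or knowledge of $k$.
- We deduce a spectral-norm Nyström bound for indefinite matrices (Corollary 5.4) and a local federated convergence bound for nonconvex losses (Theorem 5.5).
- FHaN's own formula can need nearly quadratically many columns, even when the regularized objective has condition number at most 8 (Theorem 5.6).

## 2 RELATED WORK

**Positive semidefinite matrices.** Ridge leverage scores control the spectral error with $O(k\log k)$ columns (Alaoui & Mahoney, 2015; Musco & Musco, 2017). Epperly (2026) proves the same order for randomly pivoted Cholesky. With full knowledge of the matrix, sparsification removes the logarithm (Batson et al., 2012; Dolbeault et al., 2023). CHaN reaches that order by sampling from residuals alone.

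**Indefinite matrices.** Nakatsukasa & Park (2023) identify cancellation in the core as the obstacle and analyze a projected core for Gaussian sketches. Chen et al. (2026) fit the core from an additional sketch and obtain nuclear-norm bounds. The closest spectral result is that of Bhattacharjee et al. (2026), whose truncated Nyström method reaches error $\gamma$ with $\widetilde O(\|H\|_F^2/\gamma^2)$ columns sampled by squared norm.

**Ideas that we use.** Residuals guide the pivots in adaptive cross approximation (Bebendorf, 2000) and the sampling in adaptive sketch-and-project methods (Gower et al., 2019). Our weights resemble the balance heuristic of Veach & Guibas (1995). The proof uses the soft local times of Popov & Teixeira (2015), the barrier of Batson et al. (2012) in the randomized form of Chkifa & Dolbeault (2023), and a margin-based compression argument in the tradition of Novikoff (1962). These tools appear only in the analysis.

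## 3 PRELIMINARIES

**Federated objective.** Client $j$ has weight $\pi_j$, with $\sum_j\pi_j=1$, and objective $F_j(w)=f_j(w)+\frac\lambda2\|w\|^2$ on $\mathbb R^D$, where $\lambda>0$. For one client, put $H=\nabla^2f_j(w)$ and $g=\nabla F_j(w)$. The Newton step is $v^\star=(H+\lambda I)^{-1}g$.

**The FHaN step.** For an index set $S$, let $Y=H_{:,S}$. FHaN returns
$$
v=\frac1\lambda\Big(g-\frac1\lambda Y\,\psi\big(H_{S,S}+\lambda^{-1}Y^\top Y\big)Y^\top g\Big),\qquad
\psi(\sigma)=\frac{\operatorname{sign}\sigma}{\sqrt{\sigma^2+\lambda_s}}. \tag{1}
$$
The convention on the kernel of the core will not matter.

**Notation.** Let $\sigma_1,\sigma_2,\dots$ be the eigenvalues of $H$ in order of decreasing modulus. The effective dimension is
$$
d_{\rm eff}(\mu)=\sum_l\frac{|\sigma_l|}{|\sigma_l|+\mu}.
$$
For $\mu\le\gamma$ we have $d_{\rm eff}(\mu)\le(\gamma/\mu)\,d_{\rm eff}(\gamma)$. We write $\iota=\sqrt{-1}$, and $C$ denotes an absolute constant that may change between occurrences.

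## 4 METHODOLOGY

CHaN stores a list of indices, with repetitions allowed, and a vector $q$ of accumulated probabilities.

---
**Algorithm 1** CHaN (one client)

**Parameters:** tolerance $\gamma>0$ and smoothing level $\mu>0$.
**State:** a list $(i_1,\dots,i_d)$, initially empty, and $q\in\mathbb R_+^D$, initially zero.
**Input of a call:** a vector $g$.

1. Let $\Omega$ have columns $e_{i_s}/\sqrt{q(i_s)}$ for $s\le d$, and let $Y=H\Omega$.
2. Compute
$$
c=\tfrac1\lambda\big(\Omega^\top Y+\tfrac1\lambda Y^\top Y+\iota\mu I\big)^{-1}Y^\top g,\qquad v=\tfrac1\lambda(g-Yc),\qquad r=(H+\lambda I)v-g .
$$
3. If $\|r\|\le\gamma\|v\|$, **return** $v$.
4. Otherwise **reject**. Put $p(i)=|r(i)|^2/\|r\|^2$, and draw $i\sim p$ and $\Delta\sim\mathrm{Exp}(1)$ independently. Append $i$ to the list, set $q\leftarrow q+\Delta p$, and go to line 1.
---

### 4.1 Sampling from the Model Gradient

The gradient of the local quadratic model at $w-v$ is $-r$. Line 4 therefore applies FHaN's sampling rule at the trial point. A rejection costs one column and two real Hessian–vector products. Memory is $O(dD)$, and the client uploads only $\operatorname{Re}v$.

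### 4.2 Smoothing with an Imaginary Shift

For $\mu=\sqrt{\lambda_s}$ and $\sigma\ne0$, the number $1/(\sigma+\iota\mu)$ has the same modulus as $\psi(\sigma)$, but its phase varies continuously through $\sigma=0$. The inverse in line 2 always exists. For real $g$, the vector $\operatorname{Re}v$ is (1) with scaled columns and the Tikhonov filter $\sigma/(\sigma^2+\lambda_s)$.

## 5 CONVERGENCE ANALYSIS

We first bound the number of columns, then derive the consequences, and finally compare with FHaN and other methods.

**Assumption 5.1 (Adaptive calls).** The matrix $H$ is real, symmetric and fixed. Algorithm 1 is called any number of times without resetting its state. Each input $g\in\mathbb C^D$ may depend on all earlier draws and on independent randomness.

**Lemma 5.2 (Residual identities).** *Let $\hat H=Y(\Omega^\top H\Omega+\iota\mu I)^{-1}Y^\top$. Every trial satisfies $g=(\hat H+\lambda I)v$ and*
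$$
r=(H-\hat H)v=H(v-\Omega c),\qquad \Omega^\top r=\iota\mu c,\qquad \|\Omega^\top r\|^2\le\mu\|v\|\|r\|. \tag{2}
$$

The proof is in Appendix A.1.

### 5.1 Convergence Analysis for CHaN

**Theorem 5.3 (Column complexity).** *Under Assumption 5.1, let $0<\mu\le\gamma/12000$, and let $N$ be the total number of rejections over all calls. Then*
$$
\mathbb EN\le C\,d_{\rm eff}(\mu).
$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
N\le C\big(d_{\rm eff}(\mu)+\log^2(2/\delta)\big).
$$
*In particular, $\mu=\gamma/12000$ gives $\mathbb EN=O(d_{\rm eff}(\gamma))$.*

The proof is in Appendix B. It represents the draws as the points of a Poisson process lying under the graph of $q$. By (2), rejected residuals are small on sampled coordinates, so few points lie under $q/2$. The scaling by $q$ forces a constant fraction of the residuals into one ellipsoid of effective dimension $O(d_{\rm eff})$. A barrier argument shows that these two facts are incompatible once $N\gg d_{\rm eff}$.

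**Corollary 5.4 (Indefinite Nyström approximation).** *Let $\mu=\gamma/12000$. Call Algorithm 1 on any input whose first trial is rejected, for as long as one exists. This stops after $O(d_{\rm eff}(\gamma))$ columns in expectation, and then*
$$
\|H-\operatorname{Re}\hat H\|\le\|H-\hat H\|\le\gamma .
$$
*For $1\le\rho<\operatorname{rank}H$, it follows that $O(\rho)$ columns give spectral error at most $\rho^{-1}\sum_{l>\rho}|\sigma_l|$.*

**Theorem 5.5 (Federated convergence).** *Suppose that on a ball around $w^*$, each $\nabla^2F_j$ is $M$-Lipschitz and has all singular values at least $\upsilon>0$. Fix $\theta\in(0,1)$, $\gamma=\theta\upsilon/(1+\theta)$ and $\mu=\gamma/12000$. At a point $w$ of the ball, let each client compute $v_j$ by Algorithm 1 from the empty state, and put $w^+=w-\sum_j\pi_j\operatorname{Re}v_j$. Then almost surely $\|\operatorname{Re}v_j-v_j^\star\|\le\theta\|v_j^\star\|$ for every $j$, and*
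$$
\|w^+-w^*\|\le\theta\|w-w^*\|+\frac{1+\theta}{\upsilon}\Big(\frac M2\|w-w^*\|^2+\zeta\Big), \tag{3}
$$
*where $\zeta=\sum_j\pi_j\|\nabla F_j(w^*)\|$. Each client draws $O(d_{\rm eff}(\gamma))$ columns of its own Hessian in expectation.*

Both proofs are in Appendix C. The gradient dissimilarity assumption of Anonymous (2027) forces $\zeta=0$ at the minimizer. In that case (3) gives local linear convergence with any prescribed factor, without Hessian similarity. By comparison, for convex losses and step size $\eta\le1$, the contraction factor in that paper is at least $(1-\eta)L/\upsilon+\eta L/\lambda\ge1$, where $L$ is the smoothness constant.

### 5.2 Theoretical Comparisons

Better column selection and a better value of $\lambda_s$ cannot give formula (1) the same guarantee.

**Theorem 5.6 (Lower bound for the FHaN step).** *For every $\lambda>0$ and every sufficiently large $n$, there is a real symmetric $H$ with*
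$$
\tfrac\lambda2I\preceq H+\lambda I\preceq4\lambda I,\qquad d_{\rm eff}(\lambda)\le C\sqrt{n\log n},
$$
*and the following property. For every set $S$ of at most $n/100$ indices and every $\lambda_s\ge0$, there is a real $g\ne0$ for which (1) satisfies $\|v-v^\star\|\ge\frac13\|v^\star\|$.*

The proof is in Appendix D. On the same matrix, CHaN attains relative error $1/4$ for all $g$ simultaneously with $O(\sqrt{n\log n})$ columns.

**Table 1:** Columns needed for spectral error $\gamma$, with $k=d_{\rm eff}(\gamma)\ge2$. The FHaN row concerns constant relative step error, with $\gamma$ of order $\lambda$.

| Method | Matrices | Selection uses | Columns |
|---|---|---|---|
| Ridge leverage sampling | semidefinite | leverage estimates | $O(k\log k)$ |
| Randomly pivoted Cholesky | semidefinite | residual diagonal | $O(k\log k)$ |
| Sparsification | semidefinite | whole matrix | $O(k)$ |
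| Truncated Nyström | symmetric | column norms | $\widetilde O(\Vert H\Vert_F^2/\gamma^2)$ |
| FHaN formula | symmetric | anything | $\Omega(k^2/\log k)$ in the worst case |
| **CHaN** | symmetric | model gradients | $O(k)$ |

The order $k$ is optimal. Let $H$ be a direct sum of $\rho$ rank-one blocks, each of norm $2\gamma$, so that $k=2\rho/3$. An approximation built from columns must meet every block, which takes $\rho$ columns. Independent draws from any fixed distribution need $\Omega(\rho\log\rho)$ trials to do so.

## 6 BOUNDARY CASES

Our results are theoretical and assume exact arithmetic. The constants are large and unoptimized, and we report no experiments.

CHaN uses Hessian–vector products to form residuals, whereas the three sampling methods at the top of Table 1 can run in sublinear time. The truncated Nyström bound can also be smaller than ours for a long flat spectral tail, although it grows quadratically with $\|H\|/\gamma$. We claim no saving in backward passes over Krylov methods or dense sketches, which are not restricted to columns.

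In Theorem 5.6 the gradient is chosen after the columns, as Assumption 5.1 allows. For nonconvex losses we reset the state when the Hessian changes. Appendix E shows that convex losses with a common curvature bound need no reset.

## 7 CONCLUSION

Squared gradients can replace leverage scores without convexity, provided that the sampling is sequential and the accumulated probabilities set the column weights. The resulting column count is linear in the effective dimension. The unweighted FHaN formula can need nearly its square. It remains open whether a linear bound holds for indefinite Hessians that change between calls under a common bound on $|H|$.

## A AUXILIARY LEMMAS

### A.1 Proof of Lemma 5.2

Since $g=\lambda v+Yc$, we have $r=Hv-Yc=H(v-\Omega c)$. Substituting this expression for $g$ into the definition of $c$ gives
$$
(\Omega^\top H\Omega+\iota\mu I)c=Y^\top v.
$$
Hence $Yc=\hat Hv$ and $\Omega^\top r=\iota\mu c$. With $z=v-\Omega c$,
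$$
z^*Hz=v^*r-\iota\mu\|c\|^2. \tag{4}
$$
The left side is real, so $\|\Omega^\top r\|^2=\mu^2\|c\|^2=\mu\operatorname{Im}(v^*r)\le\mu\|v\|\|r\|$. ∎

### A.2 Poisson Representation of Adaptive Sampling

For $\tau\in\mathbb R_+^D$, a *Poisson process above $\tau$* consists of independent unit-rate Poisson processes on the half-lines $\{i\}\times(\tau(i),\infty)$. We call its points $a=(i,\xi)$ *atoms*. An atom lies *under* $y\in\mathbb R_+^D$ if $\xi\le y(i)$, and $\mathcal N(y)$ counts such atoms.

**Lemma A.1 (Soft local times; Popov & Teixeira, 2015).** *Start from $q_0=\tau$. At step $t$, choose a probability vector $p_t$ using earlier outcomes and independent randomness. Let $\Delta_t$ be the least number for which a new atom $a_t=(i_t,\xi_t)$ lies under $q_t=q_{t-1}+\Delta_tp_t$. Given the past, $\Delta_t\sim\mathrm{Exp}(1)$ and $i_t\sim p_t$ are independent. Moreover $\xi_t=q_t(i_t)$, and the atoms under $q_t$ are exactly $a_1,\dots,a_t$.*

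*Proof.* Inductively, the gaps $E_i$ from $q_{t-1}(i)$ to the next atom are independent $\mathrm{Exp}(1)$ variables given the past. The minimum of $E_i/p_t(i)$ and its location have the stated law. By memorylessness, the remaining atoms form a Poisson process above $q_t$. ∎

### A.3 Profiles Covering Few Atoms

**Lemma A.2.** *Fix $\tau\in\mathbb R_+^D$, a real matrix $\Phi$ with $D$ rows, and an integer $n\ge\max\{1,\|\tau\|_1,\|\Phi\|_F^2\}$. With probability at least $1-e^{-2n}$, a Poisson process above $\tau$ has the following property. For every finite family of complex vectors $x_t$, the profile $y(i)=\sum_t|(\Phi x_t)(i)|^2$ satisfies*
$$
\mathcal N(y)\le n\quad\Longrightarrow\quad\|y\|_1\le\sum_t\|x_t\|^2+52n .
$$

*Proof.* Assume $\Phi\ne0$. Put $b_i=\Phi^\top e_i$, $B=\sum_ib_ib_i^\top$ and $\varphi(A)=\operatorname{tr}(BA^{-1})$.

*Barrier step (Batson et al., 2012).* Suppose $A\succ0$ and $\varphi(A)\le1$. Then $A'=A-B/2\succ0$. Define
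$$
L_i=\frac{b_i^\top A'^{-1}BA'^{-1}b_i}{\varphi(A')-\varphi(A)}-b_i^\top A'^{-1}b_i .
$$
If $L_i>0$, the Sherman–Morrison formula gives $\varphi(A'+b_ib_i^\top/L_i)=\varphi(A)$.

Let $\kappa_l$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$, and put $\kappa_l'=\kappa_l/(1-\kappa_l/2)$. Since $\kappa_l'-\kappa_l=\kappa_l\kappa_l'/2$,
$$
\sum_iL_i=2-\sum_l\kappa_l+\frac{\sum_l\kappa_l\kappa_l'^2}{\sum_l\kappa_l\kappa_l'}-\frac12\sum_l\kappa_l\kappa_l'\ \ge\ 1 .
$$
The inequality uses $\sum\kappa_l\le1$ and $(\sum\kappa_l\kappa_l')^2\le(\sum\kappa_l)(\sum\kappa_l\kappa_l'^2)$.

*A family of explorations.* For each word $\omega\in\{0,1\}^{3n}$, run $3n$ steps of Lemma A.1 on the same Poisson process. Start from the level $\ell=\tau$ and the matrix $A=nI$, for which $\varphi(A)\le1$. At each step compute $L$ from the current $A$, put $R=\max\{13n,\|\ell\|_1\}$, and raise $\ell$ using
$$
p(i)=Z^{-1}\Big(L_i-\frac{\ell(i)}{2R}\Big)_+ .
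$$
The normalizing constant satisfies $Z\ge1/2$. Suppose step $s$ finds the atom $(i,\xi)$. If $\omega_s=1$, replace $A$ by $A-B/2+b_ib_i^\top/L_i$. Otherwise leave $A$ unchanged. The conditions $A\succ0$ and $\varphi(A)\le1$ persist.

A sum of $3n$ independent $\mathrm{Exp}(1)$ variables exceeds $12n$ with probability at most $(4e^{-3})^{3n}$. Outside an event of probability $(8e^{-3})^{3n}\le e^{-2n}$, the increments therefore sum to at most $12n$ in every exploration. Then $R=13n$ throughout, and each atom found satisfies
$$
\xi=\ell(i)+\Delta p(i)\le\ell(i)+2RZp(i)=2RL_i=26nL_i. \tag{5}
$$

*Choice of the word.* Let $\mathcal N(y)\le n$. The atom found at step $s$ depends on $\omega$ only through $\omega_1,\dots,\omega_{s-1}$. We can thus define $\omega$ recursively: set $\omega_s=1$ exactly when that atom is not under $y$ and fewer than $2n$ ones have been used. The $3n$ atoms are distinct, so exactly $2n$ ones occur. The final matrix is
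$$
nI-nB+\sum_{s:\,\omega_s=1}\frac{b_{i_s}b_{i_s}^\top}{L^{(s)}_{i_s}}\succ0 .
$$
Evaluate its Hermitian form at each $x_t$ and sum over $t$. Since $y(i_s)<\xi_s$ whenever $\omega_s=1$, (5) gives $n\|y\|_1\le n\sum_t\|x_t\|^2+2n\cdot26n$. ∎

### A.4 Sums over Arbitrary Sets of Atoms

**Lemma A.3.** *Let $P$ be real symmetric with $0\preceq P\preceq I$. Put $\tau(i)=P_{ii}$, and let $T\ge\max\{2,\operatorname{tr}P\}$. For each atom $a=(i,\xi)$ of a Poisson process above $\tau$, put $z_a=P^{1/2}e_i/\sqrt\xi$. With probability at least $1-2e^{-\sqrt T}$, every set $\mathcal A$ of at most $T$ atoms and every family of at most $T$ complex unit vectors $x_t$ satisfy*
$$
\sum_{a\in\mathcal A}\Big(\sum_t|\langle z_a,x_t\rangle|^2\Big)^{1/2}\le262\,T .
$$

*Proof.* Discard the coordinates with $\tau(i)=0$, on which $z_a=0$. Note that $\|z_a\|^2=\tau(i)/\xi<1$. For $s>0$, let $\nu(s)$ be the supremum, over real $x$ with $\|x\|\le1$, of the number of atoms with $\langle z_a,x\rangle\ge s$.

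*Compression.* For a finite set $\mathcal S$ of atoms, let $x_{\mathcal S}$ be the vector of least norm with $\langle z_a,x_{\mathcal S}\rangle\ge s$ for all $a\in\mathcal S$. If the unit ball contains no such vector, put $x_{\mathcal S}=0$. Let $X(\mathcal S)$ count the atoms outside $\mathcal S$ with $\langle z_a,x_{\mathcal S}\rangle\ge s/2$.

Given $x$, start from $\mathcal S=\emptyset$. While some atom has $\langle z_a,x\rangle\ge s$ and $\langle z_a,x_{\mathcal S}\rangle<s/2$, add it to $\mathcal S$. The vector $x$ remains feasible. The projection inequality for convex sets gives
$$
\|x_{\mathcal S\cup\{a\}}\|^2-\|x_{\mathcal S}\|^2\ge\|x_{\mathcal S\cup\{a\}}-x_{\mathcal S}\|^2\ge\frac{s^2}{4\|z_a\|^2}.
$$
The procedure therefore stops, with $|\mathcal S|\le\sum_{a\in\mathcal S}\|z_a\|^{-2}\le4/s^2$. The count for $x$ is then at most $|\mathcal S|+X(\mathcal S)$. Hence, for $\beta\ge1$,
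$$
e^{\nu(s)}\le e^{4(1+\beta)/s^2}\sum_{\mathcal S}e^{X(\mathcal S)}\prod_{a\in\mathcal S}e^{-\beta/\|z_a\|^2},
$$
where the sum is over all finite sets of atoms.

*Expectation.* For a Poisson process $\Pi$ and $h\ge0$, the multivariate Mecke formula (Last & Penrose, 2017) states that
$$
\mathbb E\sum_{\mathcal S}h(\mathcal S,\Pi\setminus\mathcal S)=\sum_{m\ge0}\frac1{m!}\int\mathbb E\,h(\{a_1,\dots,a_m\},\Pi)\,da_1\cdots da_m .
$$
For a fixed $x'$ in the unit ball, the number of atoms with $\langle z_a,x'\rangle\ge s/2$ is Poisson with mean at most $4\|P^{1/2}x'\|^2/s^2\le4/s^2$. Also
$$
\int e^{-\beta/\|z_a\|^2}da=\sum_i\int_{\tau(i)}^\infty e^{-\beta\xi/\tau(i)}d\xi\le Te^{-\beta}.
$$
Together these give
$$
\mathbb Ee^{\nu(s)}\le\exp\big(4(\beta+e)/s^2+Te^{-\beta}\big). \tag{6}
$$

*Summing over scales.* Put $s_l=2^l/\sqrt T$, and let $J$ be the largest $l$ with $s_l<1$. Apply (6) with $\beta=1+2l$, followed by Markov's inequality. With probability at least $1-2e^{-\sqrt T}$,
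$$
\nu(s_l)\le(16+8l)4^{-l}T+\sqrt T+J-l\qquad(0\le l\le J).
$$
Since $s_l\le2^{l-J}$, we get $\sum_ls_l\nu(s_l)\le48\sqrt T+2\sqrt T+2\le52\sqrt T$.

For a real unit vector $x$, at most $2\nu(s_l)$ atoms have $|\langle z_a,x\rangle|\in[s_l,2s_l)$. Thus
$$
\sum_{a\in\mathcal A}|\langle z_a,x\rangle|\le Ts_0+4\sum_ls_l\nu(s_l)\le209\sqrt T. \tag{7}
$$

*Gaussian averaging.* As in the proof of the little Grothendieck inequality, let $x=\sum_t(\eta_t\operatorname{Re}x_t+\eta_t'\operatorname{Im}x_t)$ with independent standard normal coefficients. Then $\mathbb E\|x\|\le\sqrt T$ and
$$
\mathbb E|\langle z_a,x\rangle|=\sqrt{2/\pi}\,\Big(\sum_t|\langle z_a,x_t\rangle|^2\Big)^{1/2}.
$$
Apply (7) by homogeneity and take expectations. The claim follows because $209\sqrt{\pi/2}<262$. ∎

## B PROOF OF THEOREM 5.3

Put
$$
P=|H|(|H|+\mu I)^{-1},\qquad K=H(H+\iota\mu I)^{-1},\qquad\tau(i)=P_{ii},\qquad k=\operatorname{tr}P=d_{\rm eff}(\mu).
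$$
Let $\epsilon=\mu/\gamma\le1/12000$ and $\Lambda=4250$. Fix an integer $n\ge\max\{1,8\Lambda^2k\}$, and put $T=4000n$. We prove that
$$
\Pr(N\ge T)\le6e^{-\sqrt n/32}. \tag{8}
$$
This gives the tail bound, and summing it gives $\mathbb EN\le C(k+1)$. If $k<1/2$, then $\|H\|<\mu<\gamma$, so every trial with the empty list is accepted and $N=0$. Thus (8) implies the theorem.

**Setup.** Realize the draws by Lemma A.1 on a Poisson process above $0$. Index the rejections by $t$. If there are fewer than $T$, continue with uniform $p_t$, so that $\Delta_1,\dots,\Delta_T$ are always defined and independent.

Call an atom *early* if it lies under $\tau$, and *late* otherwise. The number $N_0$ of early atoms is Poisson with mean $k$. The late atoms form an independent Poisson process above $\tau$.

Let $Q$ be the real orthogonal projector onto the span of $\operatorname{Re}Ke_i$ and $\operatorname{Im}Ke_i$, over all early atoms $(i,\xi)$, whether or not they are drawn. Define
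$$
\Phi=\big[\,2Q,\ \ 2\Lambda(I-Q)P^{1/2}\,\big],\qquad\text{so that}\qquad\|\Phi\|_F^2\le8N_0+4\Lambda^2k .
$$
This matrix depends only on the early atoms. Let $\mathcal I=\{t\le T:\frac14\le\Delta_t\le2\}$. We use five events.

1. $\sum_{t\le T}\Delta_t\le2T$. This fails with probability at most $e^{-0.3T}$.
2. $|\mathcal I|\ge T/2$. Each $t$ belongs to $\mathcal I$ with probability above $0.643$, so Hoeffding's inequality bounds the failure probability by $e^{-0.04T}$.
3. $N_0\le n/16$, which implies $\|\Phi\|_F^2\le n$. This fails with probability at most $e^{(e-1)k-n/16}\le e^{-n/32}$.
4. The conclusion of Lemma A.2 holds for $\Phi$ and the late atoms. Conditionally on early atoms that satisfy event 3, this fails with probability at most $e^{-2n}$.
5. The conclusion of Lemma A.3 holds for the late atoms. This fails with probability at most $2e^{-\sqrt T}$.

These probabilities sum to at most the right side of (8). Assume that all five events hold and that $N\ge T$. We derive a contradiction.

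Let $r_t,v_t,\Omega_t$ belong to the $t$-th rejected trial. The trial is linear in $g$, so we may rescale it to have $\|r_t\|=1$. Then $p_t(i)=|r_t(i)|^2$ and $\mu\|v_t\|\le\epsilon$. By (2),
$$
\sum_{s<t}\frac{p_t(i_s)}{q_{t-1}(i_s)}=\|\Omega_t^\top r_t\|^2\le\epsilon. \tag{9}
$$

**Step 1: few atoms lie under $q_T/2$.** Since $\xi_s=q_s(i_s)$, (9) gives
$$
\sum_{s\le T}\log\frac{q_T(i_s)}{\xi_s}=\sum_{s<t\le T}\log\Big(1+\frac{\Delta_tp_t(i_s)}{q_{t-1}(i_s)}\Big)\le\epsilon\sum_{t\le T}\Delta_t\le2\epsilon T .
$$
All terms on the left are nonnegative. Each atom under $q_T/2$ is one of $a_1,\dots,a_T$ and contributes at least $\log2$. Therefore
$$
\mathcal N(q_T/2)\le3\epsilon T\le n. \tag{10}
$$

**Step 2: the late atoms usually contribute little.** With $z_a$ as in Lemma A.3, define
$$
m_t=\sum_{s<t,\ a_s\text{ late}}\frac{r_t(i_s)}{q_{t-1}(i_s)}P^{1/2}e_{i_s}=\sum_{s<t,\ a_s\text{ late}}\alpha_{st}z_{a_s},\qquad\alpha_{st}=\frac{\sqrt{\xi_s}\,r_t(i_s)}{q_{t-1}(i_s)} .
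$$
Let $t\in\mathcal I$ and $s<t$. At the coordinate $i_s$ we have $p_t\le4(q_t-q_{t-1})$. By (9) we also have $q_t\le(1+2\epsilon)q_{t-1}\le2q_{t-1}$ there. Hence
$$
|\alpha_{st}|^2\le8\xi_s\Big(\frac1{q_{t-1}(i_s)}-\frac1{q_t(i_s)}\Big).
$$
These bounds telescope from $q_s(i_s)=\xi_s$, so $\sum_{t\in\mathcal I,\,t>s}|\alpha_{st}|^2\le8$.

Choose unit vectors $u_t$ with $|\langle m_t,u_t\rangle|=\|m_t\|$. The Cauchy–Schwarz inequality and event 5 give
$$
\sum_{t\in\mathcal I}\|m_t\|\le\sqrt8\sum_{s\le T,\ a_s\text{ late}}\Big(\sum_{t\in\mathcal I}|\langle z_{a_s},u_t\rangle|^2\Big)^{1/2}\le750\,T .
$$
So the set $\mathcal I'=\{t\in\mathcal I:\|m_t\|\le3000\}$ has at least $T/2-T/4=1000n$ elements.

**Step 3: these residuals lie in one ellipsoid.** By (2), $\iota\mu r_t=H(\iota\mu v_t-\Omega_t\Omega_t^\top r_t)$. Add $Hr_t$ to both sides and invert $H+\iota\mu I$ to obtain
$$
r_t=K\big(r_t+\iota\mu v_t-\Omega_t\Omega_t^\top r_t\big),\qquad\Omega_t\Omega_t^\top r_t=\sum_{s<t}\frac{r_t(i_s)}{q_{t-1}(i_s)}e_{i_s}. \tag{11}
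$$
Since $|\sigma|+\mu\le\sqrt2\,|\sigma+\iota\mu|$ for real $\sigma$, we can write $K=P^{1/2}UP^{1/2}$ with $\|U\|\le\sqrt2$. The projector $I-Q$ annihilates the contribution of the early atoms to (11). Therefore
$$
(I-Q)r_t=(I-Q)P^{1/2}h_t,\qquad h_t=U\big(P^{1/2}(r_t+\iota\mu v_t)-m_t\big).
$$
For $t\in\mathcal I'$ we have $\|h_t\|\le\sqrt2\,(2+3000)\le\Lambda$. The vector $x_t=\big(r_t/2,\ h_t/(2\Lambda)\big)$ then satisfies
$$
r_t=\Phi x_t,\qquad\|x_t\|^2\le\tfrac12. \tag{12}
$$

**Step 4: contradiction.** The family $(x_t/\sqrt8)_{t\in\mathcal I'}$ has profile $y=\frac18\sum_{t\in\mathcal I'}p_t$. Since $\Delta_t\ge1/4$ on $\mathcal I'$, we have $y\le q_T/2$. By (10), at most $n$ atoms lie under $y$. Event 4 and (12) now give
$$
\frac{|\mathcal I'|}8\le\frac{|\mathcal I'|}{16}+52n .
$$
Thus $|\mathcal I'|\le832n$, which contradicts Step 2. This proves (8). ∎

## C PROOFS OF COROLLARY 5.4 AND THEOREM 5.5

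*Proof of Corollary 5.4.* By Lemma 5.2, the map $g\mapsto v$ is a bijection of $\mathbb C^D$, and $r=(H-\hat H)v$. A rejected input therefore exists exactly when $\|H-\hat H\|>\gamma$. Each call adds at least one column, so Theorem 5.3 bounds the length of the procedure. Taking entrywise real parts does not increase the spectral norm. Finally, $\gamma=\rho^{-1}\sum_{l>\rho}|\sigma_l|$ gives $d_{\rm eff}(\gamma)\le2\rho$. ∎

*Proof of Theorem 5.5.* Termination and the column count follow from Theorem 5.3. An accepted trial satisfies
$$
\|v_j-v_j^\star\|\le\frac{\|r\|}\upsilon\le\frac\theta{1+\theta}\big(\|v_j^\star\|+\|v_j-v_j^\star\|\big).
$$
Hence $\|v_j-v_j^\star\|\le\theta\|v_j^\star\|$. The same holds for $\operatorname{Re}v_j$, because $v_j^\star$ is real.

Put $x=w-w^*$. Taylor's theorem gives
$$
\|v_j^\star-x\|\le\upsilon^{-1}\big(\tfrac M2\|x\|^2+\|\nabla F_j(w^*)\|\big).
$$
Also $\|\operatorname{Re}v_j-x\|\le\theta\|x\|+(1+\theta)\|v_j^\star-x\|$. Averaging over $j$ proves (3). ∎

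## D PROOF OF THEOREM 5.6

By scaling, take $\lambda=1$. Let $G$ be an $n\times n$ symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 elsewhere. Put
$$
H_1=2uu^\top+\alpha G,\qquad u=n^{-1/2}(1,\dots,1)^\top,\qquad\alpha=C_0\sqrt{\log n}/n,
$$
where $C_0\ge1$ is fixed below. With probability tending to one, $\|G\|\le3\sqrt n$. For large $n$ this gives $\|\alpha G\|\le1/2$ and $\frac12I\preceq H_1+I\preceq4I$. It also bounds the nuclear norm of $H_1$ by $2+3C_0\sqrt{n\log n}$.

For a set $S$ of size $d$ with $1\le d\le n/100$, write $Y=(H_1)_{:,S}$ and $W=(H_1)_{S,S}$. Almost surely $W$ and $W+Y^\top Y$ are invertible for all $S$, since their determinants are nonzero polynomials in the entries of $G$.

**The columns have large singular values.** Restrict $Y$ to the rows outside $S$ and project out the constant vector. In an orthonormal basis, the result is $\alpha$ times an $(n-d-1)\times d$ standard Gaussian matrix. The least singular value of that Gaussian matrix is below $\sqrt{n-d-1}-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=\sqrt n/2$. There are at most $(100e)^{n/100}\le e^{0.06n}$ sets $S$. So, with probability tending to one,
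$$
\sigma_{\min}(Y)\ge\alpha\sqrt n/4\quad\text{for all }S. \tag{13}
$$

**Every principal block is nearly singular.** We claim that, with probability tending to one,
$$
\sigma_{\min}(W)\le C_1\alpha\sqrt{\log n}\quad\text{for all }S, \tag{14}
$$
where $C_1\ge1$ does not depend on $C_0$. For $d=1$ this follows from $|W|\le\alpha(2+\max_i|G_{ii}|)$.

Let $d\ge2$. The matrix $G_{S,S}$ is orthogonally similar to a symmetric tridiagonal matrix $G'$ with independent diagonal entries $\eta_l\sim N(0,2)$ and off-diagonal entries $b_l\sim\chi_l$, $1\le l<d$ (Dumitriu & Edelman, 2002). Put $b_0=b_d=0$.

Consider the sequences $x_l=\cos(\pi l/2+\phi)$ for $\phi\in\mathbb R$. Restricted to $1\le l\le d$, their multiples form a two-dimensional space. They satisfy $x_{l-1}=-x_{l+1}$ and $x_l^2+x_{l+1}^2=1$. Hence $\|x\|^2\ge d/3$ and $(G'x)_l=\eta_lx_l+(b_l-b_{l-1})x_{l+1}$, which gives
$$
\|G'x\|^2\le R^2:=\sum_{l=1}^d\big(\eta_l^2+(b_l-b_{l-1})^2\big).
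$$
Since $\mathbb E(b_l-\sqrt l)^2\le2$ for $l<d$ and $\mathbb Eb_{d-1}^2=d-1$, we have $\mathbb ER^2\le Cd$. Writing each $b_l$ as the norm of a Gaussian vector makes $R$ a 2-Lipschitz function of standard Gaussians. Gaussian concentration gives
$$
\Pr\big(R>\sqrt{Cd}+4\sqrt{d\log n}\big)\le n^{-2d}.
$$
By a union bound, with probability tending to one, every $G_{S,S}$ has a two-dimensional subspace on which $\|G_{S,S}x\|\le C_1\sqrt{\log n}\,\|x\|$. That subspace contains a nonzero vector orthogonal to $u_S$, which proves (14).

**The unsmoothed step fails.** Set $C_0=144C_1$, and fix $G$ with all the properties above. By (13) and (14),
$$
\|YW^{-1}Y^\top\|\ge\frac{\sigma_{\min}(Y)^2}{\sigma_{\min}(W)}\ge\frac{C_0}{16C_1}=9 .
$$
Let $g$ be a unit eigenvector of $YW^{-1}Y^\top$ whose eigenvalue has modulus at least 9. For $\lambda_s=0$, the Woodbury identity shows that (1) equals $(YW^{-1}Y^\top+I)^{-1}g$. Thus $\|v\|\le1/8$, while $\|v^\star\|\ge1/4$, and the relative error is at least $1/2$. For $S=\emptyset$ we have $v=g$, and a top eigenvector of $H_1$ gives relative error at least $3/2$.

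There are finitely many sets $S$. By continuity, there is $\lambda_0>0$ such that all these relative errors are at least $1/3$ whenever $\lambda_s\le\lambda_0$.

**Larger smoothing fails on a second block.** Let $H=H_1\oplus u'u'^\top$, where $u'$ is the constant unit vector in a dimension $D'\ge4n/\sqrt{\lambda_0}$. The bounds on $H+I$ still hold, and $d_{\rm eff}(1)\le3+3C_0\sqrt{n\log n}$.

The core in (1) is block diagonal. So for $\lambda_s\le\lambda_0$, the vectors found above, supported on the first block, still have relative error at least $1/3$.

For $\lambda_s>\lambda_0$, take $g=(0,u')$, for which $v^\star=g/2$. Here $\|H_{:,S}^\top g\|^2\le n/D'$, and the smoothed inverse has norm at most $\lambda_0^{-1/2}$. Therefore
$$
g^\top v\ge1-\frac{n}{D'\sqrt{\lambda_0}}\ge\frac34 ,
$$
and the relative error is at least $1/2$. ∎

## E CHANGING HESSIANS IN THE CONVEX CASE

For logistic regression, all Hessians are bounded by a multiple of the feature covariance. Under such a bound, one index list serves the whole training run.

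**Proposition E.1.** *Let the Hessian be chosen adaptively at each call, subject to $0\preceq H\preceq\bar H$ for a fixed matrix $\bar H$ that the algorithm need not know. Keep the list and $q$ between calls, and evaluate the listed columns at the current Hessian. Then Theorem 5.3 holds with the effective dimension of $\bar H$.*

*Proof.* Put $\bar P=\bar H(\bar H+\mu I)^{-1}$ and $k=\operatorname{tr}\bar P$. Consider a rejected trial, scaled so that $\|r\|=1$. By (2) and (4), $r=Hz$ with $z^*Hz=\operatorname{Re}(v^*r)\le1/\gamma$.

Since $H\preceq\bar H$, we can write $H^{1/2}=\bar H^{1/2}V$ with $\|V\|\le1$. So $r$ lies in the range of $\bar H$ and $r^*\bar H^\dagger r\le1/\gamma$. It follows that
$$
r^*\bar P^\dagger r=1+\mu\,r^*\bar H^\dagger r\le2 .
$$
Thus (12) holds at every rejection with the deterministic matrix $\Phi=2\bar P^{1/2}$, for which $\|\Phi\|_F^2=4k\le n$. Step 1 of Appendix B uses only (2) and is unchanged. Step 4 applies with $\mathcal I'=\mathcal I$ and with $\tau=0$ in Lemma A.2. This gives (8), and the conclusion follows as before. ∎
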